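\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Exact threshold and optimal constants for local recovery in prior support constrained Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Weighted $\ell_1$ minimization makes use of a prior support $T$, and a local recovery bound estimates its error on $T$ alone. Najiya, Sonkar and Sastry proved such a bound under a sufficient coherence condition. We impose the coherence bound $\mu$ only on the columns indexed by $T$ and by the dominant entries of the signal. In this setting we find the necessary and sufficient condition, for every weight and every size and accuracy of $T$. The resulting bound has no term for the dominant entries that $T$ misses. Its approximation coefficient is optimal whenever the columns involved number at most $1/\mu$, and its noise coefficient is optimal for an accurate prior in an explicit range.
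\end{abstract}
\end{frontmatter}

\section{Introduction}
Compressed Sensing (CS) seeks a nearly sparse vector $x\in\mathbb{R}^n$ from $m<n$ noisy linear measurements. When a set $T$ is expected to carry large entries of $x$, it is natural to penalize these entries less. Vaswani and Lu \cite{VL} gave them weight zero, and Friedlander et al.\ \cite{FMSY} allowed any weight $w\in[0,1]$. Guarantees for this method have been derived from restricted isometry and orthogonality constants \cite{CL,FMSY}, from null space properties \cite{MS}, and from coherence \cite{HSIG,LSTQ}. All of them concern the whole error vector.

\subsection{Motivation for our work}
With interior tomography in mind, Najiya, Sonkar and Sastry \cite{NSS} bounded the error on $T$ only. Their theorem restricts $|T|$ to about the reciprocal of the coherence, and it counts every large entry of $x$ outside $T$ as approximation error. It does not say how far its condition or its coefficients are from the best possible. We address these points through three results.
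\begin{itemize}
\item Theorem \ref{main} is a local bound whose condition and coefficients are never worse than those of \cite{NSS}. It admits prior supports of unlimited size, and it allows the missed entries to be dropped from the error term.
\item Theorem \ref{threshold} determines exactly when a local bound exists, and identifies the optimal approximation coefficient.
\item Theorem \ref{noise} sharpens the noise coefficient and gives lower bounds for it. These match in an explicit range, and asymptotically at the threshold.
\end{itemize}
Section 2 fixes the notation and recalls earlier results. Section 3 contains the theorems and their proofs, Section 4 compares them with the earlier bounds, and Section 5 lists what remains open.

\section{Compressed sensing}
Throughout, $A\in\mathbb{R}^{m\times n}$ has columns $a_i$ of unit length. We write $[n]=\{1,\dots,n\}$, and $h_J$ is the restriction of $h$ to $J\subseteq[n]$, extended by zero when needed. Absolute values of vectors and inequalities between vectors are entrywise. The coherence of $A$ at $P\subseteq[n]$ is
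\[
\mu_P(A)=\max_{i\in P,\ j\neq i}|\langle a_i,a_j\rangle| .
\]
It is at most the mutual coherence $\mu(A)=\mu_{[n]}(A)$, and it puts no restriction on pairs of columns outside $P$. Column-wise coherences also appear in \cite{DE,SE}.

Fix $0<\mu<1$ and put $N=1+1/\mu$. If $\mu_P(A)\le\mu$, expanding the inner products gives the classical inequalities (see \cite{DE,DET,GN})
\begin{align}
\sgn(h_i)\langle a_i,Ah\rangle&\ge\mu\big(N|h_i|-\|h\|_1\big) &&\text{for } i\in P,\ h\in\mathbb{R}^n,\label{row}\\
\|Av\|_2^2&\ge\mu\big(N\|v\|_2^2-\|v\|_1^2\big) &&\text{for $v$ supported in } P.\label{quad}
\end{align}
Without prior information, $\ell_1$ minimization recovers $k$-sparse vectors stably if $\mu(A)\le\mu$ and $k<N/2$, and this is sharp \cite{CWX}.

\subsection{Compressed sensing with prior support constraint}
Let $T\subseteq[n]$ have $t\ge1$ elements and let $w\in[0,1]$. Put $\|z\|_{1,w}=w\|z_T\|_1+\|z_{T^c}\|_1$. We assume $\|y-Ax\|_2\le\epsilon$, and $x^*$ denotes any solution of
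\begin{equation}\label{P}
(P_{1,w})\qquad \min\|z\|_{1,w}\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon .
\end{equation}
Let $T_0$ index the $k$ largest entries of $x$ in magnitude. Set $\alpha=|T\cap T_0|/t$, and let $\Delta$ be the size of the symmetric difference of $T$ and $T_0$.

\subsection{Previous work}
In the present notation, the result we improve reads as follows.
\begin{theorem}[Najiya et al.\ \cite{NSS}]\label{NSSthm}
Let $\mu(A)\le\mu$ and $D_0:=N+w\sqrt t-t(1+2w\sqrt\alpha)>0$. Then
\[
\|x^*_T-x_T\|_2\le\frac{2\sqrt{1+(t-1)\mu}}{\mu D_0}\,\epsilon+\frac{2\sqrt t}{D_0}\big(\|x_{T_0^c}\|_{1,w}+\|x_{T_0\setminus T}\|_1\big).
\]
\end{theorem}
The closest global bound comes from \cite[Theorem 3.1]{CL}. We take both orders there equal to one, so that the isometry constant is $0$ and the orthogonality constant is $\mu(A)$.
\begin{theorem}[Chen and Li \cite{CL}]\label{CLthm}
Let $\mu(A)\le\mu$, $(1+w)k+(1-w)\Delta>1$ and $D_1:=N-\lceil(1+w)k+(1-w)\Delta\rceil>0$. Put $k'=k$ if $w=1$ and $k'=\max\{k,\Delta\}$ otherwise. Then
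\[
\|x^*-x\|_2\le\frac{2\sqrt{2k'}}{\mu D_1}\,\epsilon+\Big(\frac{2\sqrt{2k'}}{D_1}+\frac{2}{\sqrt{k'}}\Big)\|x_{T_0^c}\|_{1,w}.
\]
\end{theorem}
Chen and Li also give examples of failure on the boundary of their condition, for a restricted range of parameters. Liu et al.\ \cite{LSTQ} prove a global bound under a condition which, in the form quoted in \cite{NSS}, rearranges to
\begin{equation}\label{liu}
(1+w)k+(1-w)\sqrt{N\Delta}<N .
\end{equation}
For $w=0$ and noiseless sparse signals, Herzet et al.\ \cite{HSIG} show that $k+\Delta<N$ suffices and that recovery can fail at equality.

\section{Local recovery bounds}
Let $S\subseteq[n]$ be any set of entries that are to be left out of the approximation error. We look for bounds
\begin{equation}\label{bound}
\|x_T^*-x_T\|_2\le C_0\,\epsilon+C_1\,\sigma,\qquad \sigma=\|x_{S^c}\|_{1,w}.
\end{equation}
The choice $S=T\cap T_0$ gives the error term of Theorem \ref{NSSthm}. The choice $S=T_0$ removes $\|x_{T_0\setminus T}\|_1$ from it.

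Let $g=|S\cap T|$, $b=|T\setminus S|$ and $c=|S\setminus T|$ count the good, bad and missed indices. Put $P=S\cup T$ and $p=|P|$. Let $\ell\in\mathbb{R}^P$ equal $w$ on $S\cap T$, $-w$ on $T\setminus S$, and $1$ on $S\setminus T$. Define
\[
d=N-p,\qquad L=\sum_{i\in P}\ell_i=w(g-b)+c,\qquad D=\max\{d,wd\}-L .
\]
Given $\mu,w,g,b,c$, we call $(C_0,C_1)$ \emph{admissible} if (\ref{bound}) holds for all $m<n$, all $A$ with $\mu_P(A)\le\mu$, and all $x,y,\epsilon,x^*$ as in Section 2.1.

\begin{theorem}\label{main}
Suppose that $D>0$. Let $\theta=1$ if $d>0$ and $\theta=w$ otherwise, and put $B=\|\theta\one+\ell\|_2$ and $\bar t=\min\{t,N\}$. Then the pair
\begin{equation}\label{coeff}
C_0=\frac{2}{1+\mu}\Big(1+\frac{B\sqrt{\bar t}}{D}\Big)\le\frac{3}{\mu D},\qquad C_1=\frac{2\sqrt{\bar t}}{D}
\end{equation}
is admissible. If $\mu(A)\le\mu$, the same bound with $\bar t=N$ holds for $\|x^*-x\|_2$.
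\end{theorem}

\begin{proof}
Put $h=x^*-x$, so that $\|Ah\|_2\le2\epsilon$. As in \cite{FMSY}, the inequality $\|x+h\|_{1,w}\le\|x\|_{1,w}$ and the triangle inequality give
\begin{equation}\label{cone}
\Lambda(h):=\|h_{S^c}\|_{1,w}-\|h_S\|_{1,w}=\|h_{P^c}\|_1-\sum_{i\in P}\ell_i|h_i|\le2\sigma .
\end{equation}

\emph{Step 1: clipping.} Splitting the error at a level is a familiar device (see \cite{CZ}). We choose the level so that the images of the two parts have nonnegative inner product. Let $J\subseteq P$ and $\tau\ge0$. Form $h''$ from $h$ by replacing $h_i$ with $\sgn(h_i)\min\{|h_i|,\tau\}$ for $i\in J$, and put $h'=h-h''$. Then
\begin{equation}\label{clip}
\|h''\|_1=N\tau\quad\Longrightarrow\quad\langle Ah',Ah''\rangle\ge0\ \text{ and hence }\ \|Ah'\|_2\le\|Ah\|_2 .
\end{equation}
Indeed, if $h_i'\ne0$, then $h_i''$ has the same sign and has magnitude $\tau$. So (\ref{row}), applied to $h''$, gives $h_i'\langle a_i,Ah''\rangle\ge0$, and we sum over $i$.

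\emph{Step 2: an $\ell_2$ form of (\ref{row}).} Put $\lambda=\|h\|_1/N$ and $u_i=\max\{|h_i|-\lambda,0\}$ for $i\in P$. We claim that
\begin{equation}\label{excess}
(1+\mu)\|u\|_2\le\|Ah\|_2 .
\end{equation}
Let $J$ be the support of $u$. We may assume $j=|J|\ge1$. Since $j\lambda<\|h_J\|_1\le N\lambda$, we have $j<N$. Clip on $J$ at the level
\[
\tau=\frac{\|h_{J^c}\|_1}{N-j}=\lambda-\frac{\|u\|_1}{N-j}.
\]
Then $\|h''\|_1=N\tau$. For $i\in J$ we have $|h_i'|=u_i+\|u\|_1/(N-j)$, and so $N|h_i'|-\|h'\|_1=Nu_i$. By (\ref{clip}), (\ref{quad}) and $1/(N-j)\ge\mu$,
\[
\|Ah\|_2^2\ge\mu N\sum_{i\in J}u_i|h_i'|=(1+\mu)\Big(\|u\|_2^2+\frac{\|u\|_1^2}{N-j}\Big)\ge(1+\mu)^2\|u\|_2^2 .
\]

\emph{Step 3: conclusion.} We have $0\le\theta+\ell_i\le2$ and $D=\theta N-\sum_{i\in P}(\theta+\ell_i)$. From (\ref{cone}) and $|h_i|\le\lambda+u_i$,
\[
2\sigma\ge\theta\|h\|_1-\sum_{i\in P}(\theta+\ell_i)|h_i|\ge D\lambda-B\|u\|_2 .
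\]
The sum $\sum_{i\in T}\min\{|h_i|,\lambda\}^2$ is at most $t\lambda^2$, and also at most $\lambda\|h\|_1=N\lambda^2$. Therefore
\[
\|h_T\|_2\le\sqrt{\bar t}\,\lambda+\|u\|_2\le\frac{2\sqrt{\bar t}}{D}\,\sigma+\Big(1+\frac{B\sqrt{\bar t}}{D}\Big)\|u\|_2 ,
\]
and (\ref{excess}) gives (\ref{bound}). Next, $B^2\le2\sum_{i\in P}(\theta+\ell_i)\le2(N-D)$. Hence $D+B\sqrt N\le D+(B^2+N)/2\le3N/2$, which gives $C_0\le3/(\mu D)$.

Finally, if $\mu(A)\le\mu$, then (\ref{excess}) holds with $u$ defined on all of $[n]$, and $\|h\|_2\le\sqrt N\lambda+\|u\|_2$.
\end{proof}

The condition $D>0$ turns out to be necessary, except in the window $0<d<1$. There the unit length of the columns outside $P$ gives some extra room. For $d>0$, let $G$ be the matrix indexed by $P$ with unit diagonal and all other entries $-\mu$:
\begin{equation}\label{G}
G=\mu(NI-\one\one^{\top}),\qquad G^{-1}=\frac1{1+\mu}\Big(I+\frac{\one\one^{\top}}{d}\Big).
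\end{equation}
Its least eigenvalue is $\mu d>0$, with eigenvector $\one$. Define
\begin{equation}\label{Gamma}
\Gamma=\max\{\ell^{\top}u:\ u\ge0,\ Gu\le\mu\one,\ u^{\top}Gu\le1\}.
\end{equation}
By symmetry this is a convex problem in at most three variables.

\begin{theorem}\label{threshold}
(i) An admissible pair exists if and only if
\begin{equation}\label{exact}
D>0\qquad\text{or}\qquad\big(0<d<1\ \text{ and }\ \Gamma<1\big).
\end{equation}
If (\ref{exact}) fails, then $x_T^*\ne x_T$ can occur with $\epsilon=0$ and $x$ supported in $S$.

(ii) If $D>0$ and $p\le1/\mu$, every admissible pair has $C_1\ge2\sqrt t/D$. Thus $C_1$ in (\ref{coeff}) is optimal.
\end{theorem}

\begin{proof}
\emph{Step 1: sufficiency.} In view of Theorem \ref{main}, let $0<d<1$ and $\Gamma<1$. Put $h=x^*-x$, $u=|h_P|$ and $R=\|h_{P^c}\|_1+2\epsilon/\mu$. Inequality (\ref{row}) gives $Gu\le\mu R\one$, and (\ref{quad}) gives
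\[
\mu d\|u\|_2^2\le u^{\top}Gu\le\|Ah_P\|_2^2\le(2\epsilon+\|h_{P^c}\|_1)^2\le R^2 .
\]
Hence $\ell^{\top}u\le\Gamma R$. By (\ref{cone}), $(1-\Gamma)R\le2\sigma+2\epsilon/\mu$, and so
\[
\|h_T\|_2\le\frac{2(\sigma+\epsilon/\mu)}{(1-\Gamma)\sqrt{\mu d}} .
\]

\emph{Step 2: from a kernel vector to an error.} This is the usual null space argument (compare \cite{MS}). Suppose that $\ker A$ is spanned by $h$; we may then take $m=n-1$. Let $U\subseteq S^c$ satisfy $2\|h_U\|_{1,w}\ge\Lambda(h)$, that is, $\|h_{S\cup U}\|_{1,w}\ge\|h_{(S\cup U)^c}\|_{1,w}$. Take $x=-h_{S\cup U}$, $y=Ax$ and $\epsilon=0$. The feasible points are $x+\lambda h$ with $\lambda\in\mathbb{R}$, and their cost is
\[
|1-\lambda|\,\|h_{S\cup U}\|_{1,w}+|\lambda|\,\|h_{(S\cup U)^c}\|_{1,w}.
\]
This is least at $\lambda=1$. So $x^*=x+h$ solves (\ref{P}), and $\sigma=\|h_U\|_{1,w}$. Taking $U=\emptyset$, we see that necessity in (i) follows once we find $A$ and $h$ with $\Lambda(h)\le0$ and $h_T\ne0$.

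\emph{Step 3: a family of matrices.} We extend the regular simplex examples of \cite{CWX,CL,HSIG}. Let $q\ge0$ be an integer with $\delta=N-q\ge1$. Take linearly independent unit vectors $a_1,\dots,a_q$ with pairwise inner products $-\mu$, and let $f$ be their sum. Then $\langle a_i,f\rangle=\mu\delta$ and $\|f/\delta\|_2^2=\mu q/\delta\le1$, with equality exactly when $\delta=1$.

If $\delta=1$, put $j=1$ and $a_1'=-f$. If $\delta>1$, take any integer $j\ge\delta$. Let $\omega_1,\dots,\omega_j$ be unit vectors forming a centred regular simplex orthogonal to all the $a_i$, and put
\[
a_l'=-f/\delta+\sqrt{1-\mu q/\delta}\;\omega_l .
\]
In both cases the $a_l'$ are unit vectors and $\langle a_i,a_l'\rangle=-\mu$. Up to scale, the only linear relation is
\[
\sum_i a_i+\frac{\delta}{j}\sum_l a_l'=0 .
\]
Two distinct $a_l'$ have inner product $(j\mu q/\delta-1)/(j-1)$. This is at least $-\mu$ because $j\ge\delta$. It is at most $\mu$, so that the whole family has coherence at most $\mu$, if
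\begin{equation}\label{full}
j(N-2\delta)\le\delta(N-2).
\end{equation}

\emph{Step 4: necessity outside the window.} Let $D\le0$. If $d\ge1$, use Step 3 with $q=p$ and $j=\lceil d\rceil$, indexing the $a_i$ by $P$. Then $\mu_P(A)\le\mu$, $h_P=\one$ and $\Lambda(h)=d-L=D\le0$.

Now let $d\le0$ and put $s=|S|$. If $2s\le N$, use Step 3 with $q=s$ and $j=b$, indexing the $a_i$ by $S$ and the $a_l'$ by $T\setminus S$. This is allowed because $b\ge N-s=\delta\ge N/2>1$, and (\ref{full}) holds. We get $h_T\neq0$ and $\Lambda(h)=w(N-s)-wg-c=D\le0$.

If $2s>N$, choose $V\subseteq T\setminus S$ with $\min\{b,s\}$ elements, and let the columns indexed by $S\cup V$ form a centred regular simplex. There are $\min\{p,2s\}\ge N$ of them, so their coherence is at most $\mu$. Take the remaining columns orthonormal and orthogonal to these. The kernel is spanned by $h=\one_{S\cup V}$, which has $h_T\ne0$ and $\Lambda(h)\le ws-wg-c\le0$.

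\emph{Step 5: necessity in the window.} Let $0<d<1$, $D\le0$ and $\Gamma\ge1$. We first find a feasible point $u$ of (\ref{Gamma}) with
\begin{equation}\label{want}
u\ge0,\qquad|Gu|\le\mu\one,\qquad\ell^{\top}u\ge1 .
\end{equation}
If $L\ge1$, take $u=\one$. Here $Gu=\mu d\one$ and $1-u^{\top}Gu=\mu(p-1)(1-d)\ge0$.

Let $L<1$. The feasible set is convex and invariant under permutations. By rearranging and averaging, we obtain a maximizer $u$ that is constant on each of $S\cap T$, $T\setminus S$ and $S\setminus T$, and smallest on $T\setminus S$. The vector $z=Gu/\mu=Nu-\|u\|_1\one$ has the same pattern. It satisfies $z\le\one$ and $\sum_i z_i=d\|u\|_1\ge0$. If $z\ge-\one$, then (\ref{want}) holds.

Otherwise $z$ is not constant. It follows that $b\ge1$, because $b=0$ and $L<1$ would force $c=0$. So $z_i<-1$ on $T\setminus S$, and $\sum_i z_i\ge0$ gives $b\le g+c-1$. If $c\ge1$, this yields $L\ge c-w(c-1)\ge1$, a contradiction. Hence $c=0$ and $g-b\ge1$.

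Let $\chi$ equal $1$ on $S$ and $-1$ on $T\setminus S$, so that $\ell=w\chi$ and $z\le\chi$. By (\ref{G}) and $g-b>d$, the vector $u^0=\mu G^{-1}\chi$ is nonnegative. The projection of $u$ onto $u^0$ in the inner product defined by $G$ is $\lambda u^0$, where
\[
\lambda=\frac{\chi^{\top}u}{\chi^{\top}u^0}=\frac{z^{\top}u^0}{\chi^{\top}u^0}\in(0,1].
\]
Replacing $u$ by $\lambda u^0$ preserves $\ell^{\top}u$, does not increase $u^{\top}Gu$, and makes $Gu=\lambda\mu\chi$. This proves (\ref{want}) in all cases.

The vector $\one/d$ also satisfies (\ref{want}), since $L\ge d$, and its quadratic form is $\mu p/d>1$. The segment joining the two points therefore contains a vector $u$ that satisfies (\ref{want}) and $u^{\top}Gu=1$. Let the columns $A_P$ have Gram matrix $G$, and append the unit column $-A_Pu$. Then $\mu(A)\le\mu$, the kernel is spanned by $h=(u,1)$, and $\Lambda(h)=1-\ell^{\top}u\le0$. If $h_T$ were zero, $h$ would have at most $c+1\le p<N$ nonzero entries. Then (\ref{quad}), applied with $[n]$ in place of $P$, would give $Ah\ne0$. So $h_T\neq0$, and (i) is proved.

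\emph{Step 6: proof of (ii).} Here $d\ge1$. Suppose first that $d>1$, and use Step 3 with $q=p$ and $j$ large. Then $\|h_T\|_2=\sqrt t$ and $\Lambda(h)=D$. The weighted entries of $h$ outside $S$ are $b$ copies of $w$ and $j$ copies of $d/j$. Since $w\le d$ and $0<D/2\le wb+d$, some $U\subseteq S^c$ has
\[
D/2\le\|h_U\|_{1,w}\le D/2+d/j .
\]
Step 2 gives $C_1\ge\sqrt t/(D/2+d/j)$, and we let $j\to\infty$. If $d=1$, apply this with $\mu'<\mu$ in place of $\mu$ and let $\mu'\to\mu$.
\end{proof}

So far the upper bounds have compared $x^*$ with $x$ only. Comparing it with other points as well leads to a sharp noise coefficient. For $d>0$ and $D>0$, put
\[
\nu=\sqrt{\frac{d+t}{(1+\mu)d}},\qquad Z=\sqrt{\ell^{\top}G^{-1}\ell}=\sqrt{\frac{(w^2t+c)d+L^2}{(1+\mu)d}},\qquad K=\frac{Z\sqrt t}{\nu D},
\]
\[
\Phi(K)=\max_{0\le\varphi<\pi/2}F(\varphi),\qquad F(\varphi)=\cos\varphi-K\sin\varphi\tan\varphi+\sqrt{1+K^2\tan^2\varphi}.
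\]

\begin{theorem}\label{noise}
Let $d>0$ and $D>0$. Then the pair $\big(\nu\Phi(K),\,2\sqrt t/D\big)$ is admissible. Here $\Phi(K)=2$ if $K\le1+\sqrt2$, and otherwise $\Phi(K)=F(\varphi_K)$ with
\begin{equation}\label{phiK}
\cos^2\varphi_K=\frac{K\big(2-K+\sqrt{5K^2-4K}\big)}{2(K^2-1)} .
\end{equation}
Conversely, every admissible pair satisfies
\begin{itemize}
\item[(a)] $C_0\ge2\nu$ if $T\subseteq S$;
\item[(b)] $C_0\ge\nu(\Phi(K)-2)$ if $K\ge3$ and $d\ge2$;
\item[(c)] $C_0\ge\nu\Phi(K)$ if $K\ge3$, $d\ge2$ and $S=T$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the function $\Phi$.} With $\zeta=(1+K)\cos^2\varphi$, we have
\[
F'(\varphi)=\frac{\sin\varphi}{\cos^2\varphi}\Big(\frac{K^2}{\sqrt{K^2-(K-1)\zeta}}-K-\zeta\Big).
\]
Also $K^4-(K+\zeta)^2(K^2-(K-1)\zeta)=\zeta Q(\zeta)$, where
\[
Q(\zeta)=(K-1)\zeta^2+K(K-2)\zeta-K^2(K+1).
\]
So $F'$ has the sign of $Q$ for $\varphi>0$. Note that $Q(0)\le0$ and $Q(1+K)=(K+1)(K^2-2K-1)$. If $K\le1$, no coefficient of $Q$ is positive. If $1\le K\le1+\sqrt2$, then $Q\le0$ on $[0,1+K]$ by convexity. In both cases $\Phi(K)=F(0)=2$. If $K>1+\sqrt2$, then $Q$ increases on $[0,1+K]$, and its root there gives (\ref{phiK}).

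We shall also need
\begin{equation}\label{steep}
K\tan\varphi_K\ge1\qquad\text{for }K\ge3 .
\end{equation}
At the angle with $K\tan\varphi=1$ we have $\zeta=(1+K)K^2/(1+K^2)\ge K+0.6$. Since $Q(K+0.6)=K^3-2.2K^2-2.04K-0.36>0$, the function $F$ is still increasing there. This proves (\ref{steep}).

\emph{Step 2: reduction of the upper bound.} Let $h=x^*-x$, and clip on $J=P$. By the intermediate value theorem, some level $\tau\ge0$ has $\|h''\|_1=N\tau$. Thus (\ref{clip}) applies, and
\[
\Lambda(h'')=N\tau-\sum_{i\in P}(1+\ell_i)|h_i''|\ge D\tau .
\]
Put $v=|h'_P|$, so that $v^{\top}Gv\le\|Ah'\|_2^2$ by (\ref{quad}). The $T\times T$ block of $G^{-1}$ has largest eigenvalue $\nu^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{split}
\|h_T\|_2\le\sqrt t\,\tau+\|v_T\|_2\le\sqrt t\,\tau+\nu\|Ah'\|_2,\qquad\ell^{\top}v\le Z\|Ah'\|_2 .
\end{equation}
If $D\tau\le2\sigma$, the bound follows from $\|Ah'\|_2\le2\epsilon$ and $\Phi(K)\ge2$. Assume then that $D\tau>2\sigma$.

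For $0\le\eta\le1$, let $x^\eta=x^*-\eta h'-h''=x+(1-\eta)h'$. The difference $|x_i^*|-|x_i^\eta|$ is at least $-\eta|h_i'|-|h_i''|$, and also at least $\eta|h_i'|+|h_i''|-2|x_i|$. Using the first estimate on $S$ and the second on $S^c$, we get
\[
\|x^*\|_{1,w}-\|x^\eta\|_{1,w}\ge D\tau-2\sigma-\eta\,\ell^{\top}v .
\]
At $\eta=1$ the left side is at most zero. Hence $\ell^{\top}v>0$ and $\gamma:=(D\tau-2\sigma)/\ell^{\top}v\in(0,1]$.

For $\eta<\gamma$, every point of the segment $(x^*,x^\eta]$ costs less than $x^*$, and so is infeasible. With $r=y-Ax^*$, this forces $\|r\|_2=\epsilon$ and $\langle r,\eta Ah'+Ah''\rangle\ge0$. Letting $\eta\to\gamma$ gives
\begin{equation}\label{opt}
\langle r,\gamma Ah'+Ah''\rangle\ge0 .
\end{equation}
By (\ref{split}) and the definition of $\gamma$,
\[
\|h_T\|_2\le\frac{2\sqrt t}{D}\,\sigma+\nu(1+K\gamma)\|Ah'\|_2 .
\]
It remains to show that $(1+K\gamma)\|Ah'\|_2\le\Phi(K)\epsilon$.

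\emph{Step 3: a planar estimate.} Since $\ell^{\top}v>0$, we have $0<\|Ah'\|_2\le\|Ah\|_2\le2\epsilon$. Rescale so that $\epsilon=1$. Put $e_1=Ah'/\|Ah'\|_2$ and $X=\langle Ah,e_1\rangle$. By (\ref{clip}), $\langle Ah'',e_1\rangle\ge0$ and $X\ge\|Ah'\|_2$.

The noise $\xi=y-Ax=r+Ah$ has $\|\xi\|_2\le\|r\|_2$, so $\langle r,Ah\rangle<0$. Subtracting (\ref{opt}) shows that $\langle r,e_1\rangle<0$. Write $r=-\cos\varphi\,e_1+r'$ with $r'\perp e_1$ and $0\le\varphi<\pi/2$. By (\ref{opt}),
\[
\langle r',Ah\rangle=\langle r',Ah''\rangle\ge\cos\varphi\,\langle e_1,\gamma Ah'+Ah''\rangle\ge\gamma X\cos\varphi>0 .
\]
Thus $\varphi>0$, and $r'=\sin\varphi\,e_2$ for a unit vector $e_2\perp e_1$. We obtain $\langle\xi,e_1\rangle=X-\cos\varphi$ and $\langle\xi,e_2\rangle\ge\sin\varphi+\gamma X\cot\varphi$. Pairing $\xi$ with $e_1+K\tan\varphi\,e_2$ gives
\[
(1+K\gamma)X-\cos\varphi+K\sin\varphi\tan\varphi\le\sqrt{1+K^2\tan^2\varphi}.
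\]
So $(1+K\gamma)X\le F(\varphi)\le\Phi(K)$, as required.

\emph{Step 4: lower bounds.} In the following examples $\epsilon=1$, $x$ is supported in $S$, and $A_P$ has Gram matrix $G$. To have $m<n$, append a centred regular simplex with $\lceil N\rceil$ vertices in an orthogonal subspace; this affects none of the arguments. Put $v^0=G^{-1}\one_T/(\nu\sqrt t)$ and $e_0=A_Pv^0$. By (\ref{G}), $\|e_0\|_2=1$ and $v^0_T=\nu\one_T/\sqrt t$.

For (a), take $x=2v^0$ and $y=e_0$. Then $x^*=0$ solves (\ref{P}), and the error on $T$ is $2\nu$.

For (b) and (c), let $\varphi=\varphi_K$, and define $\psi\in(\varphi,\pi/2)$ by $\tan\psi=K\tan\varphi$. Then
\[
\Phi(K)=\cos\varphi+\cos\psi+K\tan\varphi\,(\sin\psi-\sin\varphi).
\]
Let $f=A_P\one$, and let $e_1=A_PG^{-1}\ell/Z$, which is a unit vector. Take orthonormal $e_2,e_3$ orthogonal to the range of $A_P$, and put
\[
\beta=\frac{D}{dZ\tan\varphi}=\frac{\sqrt t}{d\nu K\tan\varphi}.
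\]
By (\ref{steep}), $t\le p\le1/\mu$ and $d\ge2$,
\[
\beta^2\le\frac{(1+\mu)t}{d(d+t)}\le\frac{\mu p}{d}=\|f/d\|_2^2\le\frac12 .
\]
So for a suitable $\beta'$ we can append two unit columns $a_\pm=-f/d+\beta e_2\pm\beta'e_3$. Both have inner product $-\mu$ with each column of $A_P$. Define
\[
v=\frac{\cos\varphi}{Z}G^{-1}\ell+\cos\psi\,v^0,\qquad\tau=\frac{\sin\psi-\sin\varphi}{d\beta},\qquad h_P=v+\tau\one,\qquad h_\pm=\frac{d\tau}{2}.
\]
Since $\ell_i+L/d\ge-D/d$ and $K\cos\psi=\cos\varphi\sin\psi/\sin\varphi\ge\cos\varphi$, formula (\ref{G}) gives
\[
(1+\mu)v_i\ge-\frac{D\cos\varphi}{dZ}+\frac{\sqrt t\cos\psi}{d\nu}=\frac{D}{dZ}(K\cos\psi-\cos\varphi)\ge0 .
\]
In particular $h\ge0$. Take $x=-h_S$, $x^*=h_{S^c}$, $r=-\cos\varphi\,e_1+\sin\varphi\,e_2$ and $y=Ax^*+r$. Then $y-Ax=Ah+r=\cos\psi\,e_0+\sin\psi\,e_2$ is a unit vector, so both $x$ and $x^*$ are feasible.

The vector $z=Zr/\cos\varphi$ satisfies $A_P^{\top}z=-\ell$ and $\langle a_\pm,z\rangle=(L+D)/d=1$. For every feasible $x'$ it follows that
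\[
\|x'\|_{1,w}\ge\langle z,Ax'\rangle\ge\langle z,y\rangle-\|z\|_2=\langle z,Ax^*\rangle=\|x^*\|_{1,w}.
\]
Thus $x^*$ solves (\ref{P}). Its error on $T$ is at least $\sqrt t\,\tau=\nu(\Phi(K)-\cos\varphi-\cos\psi)$, which proves (b). If $S=T$, then $v=(\cos\varphi+\cos\psi)v^0$, and the error equals $\nu\Phi(K)$. This proves (c).
\end{proof}

\begin{remark}\label{accurate}
For $S=T$ we have $\nu=(1-(t-1)\mu)^{-1/2}$ and $K=wt/D$. So if $t\le1/\mu$ and $(1+\sqrt2\,w)t\le N$, then
\[
\|x_T^*-x_T\|_2\le\frac{2\epsilon}{\sqrt{1-(t-1)\mu}}+\frac{2\mu\sqrt t}{1+\mu-(1+w)\mu t}\,\|x_{T^c}\|_1 ,
\]
and neither coefficient can be lowered, whatever value is given to the other.

For $K\ge1$ we have $\partial F/\partial K\ge0$. Hence $\Phi(K)\le\Phi(3)<2.05$ for $K\le3$. It follows that, for every $S$ with $d\ge2$ and $D>0$, the least admissible $C_0$ is within $2.05\,\nu$ of $\nu\Phi(K)$. As $\Phi(K)\to\infty$ with $K$, the ratio of the two tends to one when $K\to\infty$.
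\end{remark}

\begin{remark}\label{global}
Suppose that the stronger hypothesis $\mu(A)\le\mu$ is imposed. The counterexamples in Theorem \ref{threshold}(i) satisfy it when $d<1$. By (\ref{full}) with $j=\lceil d\rceil$, they also satisfy it when $d$ is an integer or $2d^2\ge N$. In all these cases, and in particular whenever $1/\mu$ is an integer, (\ref{exact}) remains necessary and sufficient.

In the remaining cases, put $q=\lfloor N\rfloor$ and $\delta=N-q\in(0,1)$. Take $q$ columns, including those of $P$, with pairwise inner products $-\mu$ and sum $f$, and append $-f/\|f\|_2$. Since $\|f\|_2=\sqrt{\mu q\delta}\ge\delta$, we have $\mu(A)\le\mu$. The kernel vector $h=(\one,\|f\|_2)$ has
\[
\Lambda(h)=D-\delta+\sqrt{\mu q\delta}\le D+(1+\mu)/4 .
\]
So only the strip $-(1+\mu)/4<D\le0$ is left undecided. Under the same hypothesis, Theorem \ref{threshold}(ii) persists for $p\le N/2$, by (\ref{full}), and Theorem \ref{noise}(a) persists in all cases.
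\end{remark}

\section{Analysis and comparison of error bounds}

\subsection{Comparison of conditions on sparsity}
Take $S=T\cap T_0$, so that $\sigma$ is the error term of Theorem \ref{NSSthm}. Then
\begin{equation}\label{DD0}
D-D_0\ge d-L-D_0=w\big(t-\sqrt t+2t(\sqrt\alpha-\alpha)\big)\ge0 ,
\end{equation}
and the last inequality is strict when $w>0$ and $t\ge2$. The condition $D>0$ says that
\[
t\big(1+w(2\alpha-1)\big)<N\qquad\text{or}\qquad\big(w>0\ \text{ and }\ |T\cap T_0|<N/2\big).
\]
The second alternative places no limit on $|T|$.

For $S=T_0$ we have
\[
D=N-(1+w)k-(1-w)\min\{\Delta,\,N-g\}.
\]
The minimum is at most $\Delta$ and at most $\sqrt{N\Delta}$. So $D\ge D_1$, and (\ref{liu}) implies $D>0$. At $w=0$ we recover the condition of \cite{HSIG}, and at $w=1$ that of \cite{CWX}.

As an example, let $\mu=0.1$, $w=1/2$ and $k=4$, with three good indices in $T$. Theorem \ref{NSSthm} tolerates $4$ bad indices, Theorem \ref{CLthm} tolerates $7$, and (\ref{liu}) tolerates $8$. Theorem \ref{main} has $D\ge1$ for any number of them.

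The second alternative in (\ref{exact}) is not redundant. If $S=T$ and $0<d<1$, then $u=\one/\sqrt{\mu td}$ is optimal in (\ref{Gamma}), and $\Gamma<1$ reads $w^2t<1-(t-1)\mu$. For $T=T_0$, $t=4$ and $\mu=0.32$, the exact range is therefore $w<1/10$. The condition $D>0$ gives $w<1/32$, and Theorem \ref{NSSthm} gives $w<1/48$.

\subsection{Comparison of bounds on error}
Let $S=T\cap T_0$ and $D_0>0$. By (\ref{DD0}), our $C_1$ is at most $2\sqrt t/D_0$. Since $0\le\theta\one+\ell\le(1-w)\one_T+2w\one_S$, we also have
\[
B\sqrt t\le(1-w)t+2w\sqrt\alpha\,t\le N-D_0 .
\]
So (\ref{coeff}) gives $C_0\le2/(\mu D_0)$. This improves the noise coefficient of Theorem \ref{NSSthm} by at least the factor $\sqrt{1+(t-1)\mu}$, even before Theorem \ref{noise} is used.

Now let $S=T_0$ and $D_1>0$. From $D\ge D_1$ and $N\le2k'+D_1$, we get
\[
\frac{2\sqrt N}{D}\le\frac{2\sqrt{2k'}}{D_1}+\frac1{\sqrt{2k'}}.
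\]
Thus the global form of Theorem \ref{main} has a smaller approximation coefficient than Theorem \ref{CLthm}. In the noise coefficient, it replaces the factor $2\sqrt{2k'}$ by the constant $3$.

Table \ref{tab} compares the three results at $\mu=0.1$ and $k=4$, values also used in \cite{NSS}. By Remarks \ref{accurate} and \ref{global}, the last two columns are optimal, even among matrices with $\mu(A)\le0.1$.

\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc|cc}
 & \multicolumn{2}{c|}{Theorem \ref{NSSthm} (local)} & \multicolumn{2}{c|}{Theorem \ref{CLthm} (global)} & \multicolumn{2}{c}{Theorem \ref{noise} (local)}\\
$w$ & $C_0$ & $C_1$ & $C_0$ & $C_1$ & $C_0$ & $C_1$\\ \hline
$0$ & 3.26 & 0.57 & 8.08 & 1.81 & 2.39 & 0.57\\
$0.5$ & 5.70 & 1.00 & 11.31 & 2.13 & 2.39 & 0.80\\
$1$ & 22.80 & 4.00 & 18.86 & 2.89 & 2.39 & 1.33
\end{tabular}
\caption{Coefficients for $\mu=0.1$, $k=4$ and $T=T_0$.}\label{tab}
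\end{table}

\section{Conclusion}
We have determined when a bound on the coherence at $S\cup T$ guarantees local recovery by weighted $\ell_1$ minimization, for every weight and every prior support. The approximation coefficient is optimal for $p\le1/\mu$. The noise coefficient is optimal when $T\subseteq S$ and $K\le1+\sqrt2$, and when $S=T$, $K\ge3$ and $d\ge2$. We have not determined the exact coefficients outside these ranges, nor the threshold under full mutual coherence inside the strip of Remark \ref{global}.

\end{document}
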